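\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\sketch}{\noindent{\em Proof Sketch:} }

\title{\bf Timing and Route Selection with Individual Travel Costs:\\ Predicting Who Travels Together Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $N$-agent version of the timing and route selection game of Wang and Liu. Agents commit to an arrival time and a route in order of strength, early arrivals take better territories, and companions share risk. For two agents with a common marginal travel cost, a few inequalities determine whether they travel together. We settle the complexity of this question in the general model, with arbitrarily many agents and routes, individual marginal costs, and parameters written in binary. In discrete time, deciding whether the two strongest agents travel together in some pure subgame perfect equilibrium (SPE) is PSPACE-complete. In continuous time, pure $\epsilon$-SPEs exist for every $\epsilon>0$. With $\epsilon$ part of the input, the question is again PSPACE-complete under the promise that all of them give the same answer. The hardness uses the original utility function, holds when stronger agents have strictly lower costs, and does not depend on equilibrium selection. Consequently, unless NP $=$ PSPACE, the discrete-time equilibrium outcomes have no characterization that can be checked in polynomial time.
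\end{abstract}

\section{Introduction}

A migrating bird has two reasons to care about the plans of other birds. Companions improve its chance of survival \cite{beauchamp}, and rivals that reach the breeding ground first take the better territories \cite{kokko}. Its route matters as well, since a detour changes both the cost and the danger of the journey \cite{alerstam}. Commuters and evacuees face similar choices. In each case one would like to predict, from the qualities of the individuals and their environment, who will travel with whom.

Kokko \cite{kokko} modeled the competition for early arrival, in which each individual arrives early enough to deter the weaker ones. Wang, DuBay and Liu \cite{wdl} added a shared risk to the $N$-agent timing game, so that flocks can form. Wang, Moharrami and Liu \cite{wml} studied two agents under a looser notion of flocking, in continuous and discrete time, and proposed finding an algorithm for their discrete-time game with many agents. Wang and Liu \cite{wl} then introduced routes and individual marginal travel costs. They gave explicit conditions under which two agents with a common marginal cost cooperate, and discussed how unequal costs change the outcome. Their analysis is confined to two agents.

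Results on other sequential games do not indicate what to expect with more agents. Paes Leme, Syrgkanis and Tardos \cite{pst} showed that generic machine cost sharing games, where agents also benefit from company, are solved by a greedy rule. They also showed that computing an SPE is PSPACE-complete in unrelated machine scheduling. Ismaili \cite{ismaili} proved PSPACE-hardness for sequential routing over time. Those reductions can write an instance into a cost matrix or a network. The game of \cite{wl} has neither. Its agents rank the territories in the same way and share one ideal arrival time. Each route is described by one number, and a single ordering of the agents governs strength, cost and order of play.

In this paper, we show that this game can nevertheless evaluate any quantified Boolean formula. We construct a game, with many routes and with parameters of polynomial bit length, whose two strongest agents cooperate in every sufficiently accurate pure equilibrium if the formula is true, and in none if it is false. A matching upper bound gives PSPACE-completeness. To our knowledge, this is the first hardness result for this family of flocking games.

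Two features of the game make the reduction delicate. First, an agent can overtake an earlier mover at an arbitrarily small extra cost, and an agent that deters overtaking leaves its rival almost indifferent. Deterrence alone therefore cannot store information reliably. Second, all agents prefer better territories, so it is hard to make events late in the season affect the early ones. We overcome the first obstacle with a threat of displacement that is never carried out in equilibrium. We overcome the second with contests between two flocks, which are won by the flock that has the worse alternative.

Section~\ref{sec:model} defines the game. Section~\ref{sec:eq} gives the upper bound, the construction and the main theorem. Section~\ref{sec:disc} discusses their meaning and limits, and Section~\ref{sec:conc} concludes. Every result given with a sketch is proved in full in the Appendix.

\section{Game Model and Preliminaries}\label{sec:model}

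There are $N$ agents, $N$ territories and $n$ routes. Agent $i$ has strength $\beta_i$ and marginal travel cost $c_o^i$, territory $k$ has quality $E_k$, and route $x$ has difficulty $\delta_x$. These satisfy
\begin{equation}\label{eq:order}
\beta_1>\dots>\beta_N>0,\quad 0<c_o^1<\dots<c_o^N,\quad E_1>\dots>E_N>0,\quad 1\le\delta_1<\dots<\delta_n .
\end{equation}
Agent $i$ chooses an arrival time $t_i$ and a route $x_i$. The ideal arrival time is $t_o$. In \emph{continuous time} $t_i\in\mathbb R$, as in \cite{wl}. In \emph{discrete time} $t_i\in t_o+\mathbb Z$, as in \cite{wml}. In computational statements all parameters are rational and written in binary.

\subsection{Assumptions}

\noindent(1) Order of play: agents $1,\dots,N$ move in turn. Each observes all earlier choices, and choices are binding.

\noindent(2) Residency: the $k$th agent to arrive takes territory $k$. We say that it is in \emph{slot} $k$, and that it is \emph{ahead} of the agents in slots $k+1,\dots,N$.

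\noindent(3) Ties: agents with equal arrival times receive their slots in order of strength.

\subsection{The utility function}

A \emph{flock} consists of all agents with a given arrival time and route. If agent $i$ is in slot $k_i$ and its flock has $m_i$ members, its utility is that of \cite{wl}:
\begin{equation}\label{eq:u}
u_i=E_{k_i}-\frac{(t_i-t_o)^2}{\beta_i}-c_o^i\,\delta_{x_i}-\frac{r}{m_i\,\delta_{x_i}},
\end{equation}
where $r>0$ is the nominal risk.

All strategies in this paper are pure. A strategy profile is an \emph{$\epsilon$-SPE} if, after every history, the agent to move cannot gain more than $\epsilon$ by changing its action. An SPE is a $0$-SPE.

A tolerance is needed in continuous time. With two agents, one route and $E_1-E_2>r/(2\delta_1)$, agent 2 has no best reply to $t_1=t_o$, because it wants to arrive just before agent 1. The earlier papers handle this with infinitesimal advances. Our hardness result covers every sufficiently small $\epsilon$, so it also covers any limit of $\epsilon$-SPE outcomes as far as the arrival time of agent 1 is concerned.

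\section{Equilibrium Analysis}\label{sec:eq}

We first give an upper bound for all games. We then encode a formula as a game and analyze all of its equilibria.

\subsection{Existence and computation}

\begin{prop}\label{p:upper}
In continuous time, an $\epsilon$-SPE exists for every $\epsilon>0$, and the outcome of one can be computed in space polynomial in the length of the game and of $\epsilon$. In discrete time an SPE exists, every SPE outcome has polynomial length, and one can test in polynomial space whether a given action profile is an SPE outcome.
\end{prop}

\sketch This is the standard method of rounding payoffs and applying backward induction. After the timing costs are rounded, only the routes, the rounded times and the order of arrival matter. The resulting finite tree has depth $N$.

\subsection{Encoding a formula}

Let $\Phi$ be a fully quantified Boolean formula with variables $y_1,\dots,y_\nu$, in quantifier order, and quantifier-free part $\varphi$. Deciding whether $\Phi$ is true is PSPACE-complete \cite{sm}.

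\paragraph{The circuit.}
Take a polynomial-size acyclic circuit of NAND gates, with any positive fan-in and any fan-out. It has a gate $\gamma_\exists$ computing $\varphi$ and a gate $\gamma_\forall$ computing $\neg\varphi$. Its \emph{wires} are the variables and the edges between gates. By first passing each variable through a one-input gate, we arrange that every wire enters exactly one gate. Let $d$ be the number of gates. Number the wires $1,\dots,q$, starting with $y_1,\dots,y_\nu$, so that each edge leaving a gate comes after all wires entering that gate.

Each wire has a \emph{controlling gate}. For an edge, this is the gate it leaves. For an existential variable it is $\gamma_\exists$, and for a universal variable it is $\gamma_\forall$. Given states $0$ or $1$ for the wires, a gate \emph{fires} if all wires entering it have state $1$. Let the wires choose their states in order by the following rule, which is defined by backward recursion.
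\begin{quote}
\emph{Wire rule.} A wire chooses $1$ if and only if, when it chooses $1$ and all later wires follow this rule, its controlling gate does not fire.
\end{quote}

\begin{prop}\label{p:wire}
If all wires follow the wire rule, then $\gamma_\exists$ fires if and only if $\Phi$ is false.
\end{prop}

\sketch The edges evaluate the circuit, and each variable chooses $1$ exactly when that choice wins for its quantifier.

\paragraph{Teams.}
The strongest agents are divided into \emph{teams} of consecutive agents. Teams are only a device of the analysis, and every member still acts for itself. The first member of a team is its \emph{leader}. In order of play, the teams are:
\begin{itemize}
\item team $0=\{1,2\}$, followed by one team for each wire $e=1,\dots,q$;
\item two teams $A_\gamma,B_\gamma$ for each gate $\gamma$ in turn;
\item two teams $C_\gamma,D_\gamma$ for each gate $\gamma$ in turn.
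\end{itemize}
Index them by $j=0,\dots,K$, where $K=q+4d$, and let $w_j$ be the size of team $j$. Set $w_j=j+2$ for $j\le q$, and put $S=\sum_{j\le q}(w_j+1)$ and $S'=2dS+1$. The next $2d$ teams have sizes $S,2S,\dots,2dS$, and the last $2d$ have sizes $S',2S',\dots,2dS'$. The sizes are strictly increasing. Let $W=\sum_jw_j$.

\paragraph{Windows.}
Each team owns up to three \emph{windows}. A window of team $j$ is an interval of $w_j$ slots. Every slot has a \emph{level}, and the superscript of a window is the level of its slots. We omit the subscript $\gamma$ when the gate is clear.
\begin{center}
\begin{tabular}{l|cccccc}
team & $0$ & wire $e$ & $A$ & $B$ & $C$ & $D$\\ \hline
windows & $Y_0^4$ & $Y_e^4,\ Y_e^3$ & $A^4,\ A^3$ & $B^4,\ B^1$ & $C^3,\ C^2$ & $D^3,\ \widetilde D^3,\ D^1$
\end{tabular}
\end{center}
We regard team $0$ as controlled by $\gamma_\exists$. Each gate $\gamma$ contributes five \emph{blocks} of slots. The first two are shown below, with dots for spare slots:
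\[
\underbrace{\boxed{A^4}\cdot\boxed{Y^4_{e}}\cdot\boxed{Y^4_{e'}}\cdots}_{B^4}
\qquad\qquad
\underbrace{\boxed{C^3}\cdots\overbrace{\cdot\,\boxed{Y^3_{f}}\cdot\boxed{Y^3_{f'}}\cdots}^{A^3}}_{D^3}\ \cdot\ \boxed{\widetilde D^3}
\]
\begin{itemize}
\item The level-4 block is $B^4$. It begins with $A^4$. The rest of it contains disjoint windows $Y_e^4$, one for each $e$ controlled by $\gamma$, each preceded by a spare slot.
\item The level-3 block consists of $D^3$, one spare slot, and $\widetilde D^3$. The window $D^3$ begins with $C^3$ and ends with $A^3$, with at least one slot between them. The window $A^3$ contains disjoint windows $Y_f^3$, one for each wire $f$ entering $\gamma$, each preceded by a spare slot of $A^3$.
\item Each of $C^2$, $B^1$ and $D^1$ is a block by itself.
\end{itemize}
Everything fits because $w_A\ge S$, $w_B-w_A=S$ and $w_D-w_C=S'>w_A$. Any two windows are nested or disjoint.

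Slots $1$ and $2$ form one further block, of level $5$, with no windows. Arrange all blocks in order of decreasing level. Between consecutive blocks insert $W$ spare slots, which take the level of the block after them. Let $V$ be the number of slots used so far.

After the teams come $Z=V+1$ further agents, called \emph{floaters}. Thus $N=W+Z$. Slots $V+1,\dots,N$ have level $0$. We write $\ell_k$ for the level of slot $k$.

\paragraph{Territories.}
Set
\[
\theta=\frac1{100},\quad \eta=\frac{\theta}{100Z},\quad Q=1000N^3,\quad G=Q^{2K+2},\quad R_j=4Q^{2j},\quad g_0=\theta,\quad g_j=Q^{2j-1}\ \ (j\ge1).
\]
For $k<V$, the \emph{grade} $\operatorname{gr}(k)$ of the step from slot $k$ to slot $k+1$ is the least $j$ such that a window of team $j$ contains both slots. It is $K+1$ if there is no such window. Define
\[
E_k=\ell_kG+\sum_{k\le k'<V}g_{\operatorname{gr}(k')}\quad(k\le V),\qquad E_k=\eta\,\frac{N+1-k}{N}\quad(k>V).
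\]
The sum is at most $NG/Q$, so $G\le E_k\le 6G$ for $k\le V$.

\paragraph{Routes.}
Members of team $j$ have \emph{index} $j$, and floater $z\in\{1,\dots,Z\}$ has index $K+1+z$. Let $r=R_{K+1+Z}$. For each index $j$ in use there is a route of difficulty $r/R_j$. It is the \emph{home route} of the agents of index $j$, whose marginal cost is $R_j^2/r$. Teammates have equal marginal costs for now; we separate them in the proof of Theorem~\ref{t:main}.

\paragraph{Strengths.}
Let $T=8G/\eta$ and $M=T^2/G$. Put $\beta_i=M/a_i$, where
\[
a_i=1-\frac1G+\frac{i}{G^2}\quad(i\le W),\qquad a_{W+z}=\frac1{\mu_z},\qquad \mu_z=1+\frac{10\eta\,(Z+1-z)}{G}.
\]
Then $0.99\le a_1<\dots<a_N\le1$. We describe an arrival time by its \emph{bid}
\[
b=(t_o-t)\,|t_o-t|/M .
\]
A higher bid arrives earlier, and the timing cost of agent $i$ is $a_i|b|$. In discrete time the nonnegative bids are the numbers $h^2/M$ for integers $h\ge0$. Up to $7G$ their spacing is at most $2\sqrt{7G/M}+1/M<\eta$. Hence, in both time models, the bid $0$ is available, and so is some bid in every subinterval of $[0,7G]$ of length $\eta$. We use nothing else about the set of times.

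The number $N$ is polynomial in the size of $\Phi$, and every parameter has $O(N\log N)$ bits. The game can therefore be written down in polynomial time.

\subsection{Equilibria of the encoded game}

Fix any $\eta$-SPE of this game, in either time model. The \emph{continuation} of a history is the play obtained when all remaining agents follow this equilibrium. A history is \emph{proper} if everyone in it uses their home route.

\begin{prop}\label{p:price}
The continuation of a proper history is proper. If no floater has moved in that history, then in its continuation:
\begin{enumerate}
\item[(a)] a floater in slot $k$ bids less than $E_k+\theta$;
\item[(b)] for every $k\le V$, the agent in slot $k$ bids at least $E_k$.
\end{enumerate}
\end{prop}

\sketch Other routes are too costly. Some floater ends at level $0$, and it would have taken any slot that was going cheaply.

\medskip
The floaters thus put a price on each slot. For a member $i$ of team $j$, define the normalized utility $v_i=u_i+R_j+R_j/w_j$. If it bids $b$ and ends in slot $k$, its \emph{overpayment} is $\pi=b-E_k$ for $k\le V$, and $\pi=|b|$ for $k>V$. For $k\le V$ we have $(1-a_i)E_k\in[\ell_k-6N/G,\ \ell_k+N/Q]$. So in every play covered by Proposition~\ref{p:price}(b), we have $\pi\ge0$ and
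\begin{equation}\label{eq:v}
\ell_k-\pi-\theta\ \le\ v_i+R_j\Big(\frac1{m_i}-\frac1{w_j}\Big)\ \le\ \ell_k-0.99\,\pi+\theta .
\end{equation}
The term involving $R_j$ vanishes if the team forms one flock. Otherwise it is at least $R_j/N^2$, and for team $0$ it equals $2$. We say that a team \emph{fills} a window if its members occupy exactly the slots of that window.

\begin{prop}\label{p:window}
Consider a proper history in which the last member of team $j$ has not moved. If the team forms one flock in the continuation, then it fills one of its own windows or lies entirely at level $0$.
\end{prop}

\sketch The last member will not accept a step of grade above $j$, and the windows of earlier teams are too short.

\medskip
Consider a window with first slot $s$ and level $\ell$. Its owner \emph{claims} it with \emph{premium} $\pi\in[0,\ell)$ if all members bid $E_s+\pi$ on their home route. The \emph{worth} of the claim is $\ell-\pi$, and the claim is \emph{firm} if $\pi\ge\theta$. Team $0$ \emph{goes ahead} if both members use their home route and bid at least $E_2$.

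A history that ends with the last member of a team is \emph{regular} if team $0$ has made a claim or gone ahead, and every other team in it has made a claim. A play is regular if its history through team $K$ is regular.

Wire $e$ has state $1$ if it claims $Y_e^4$, and state $0$ if it claims $Y_e^3$. A gate \emph{overflows} if its team $A$ claims $A^3$ while some wire entering the gate has state $0$.

\begin{prop}\label{p:place}
The following hold in the continuation of a regular history in which all teams have moved.
\begin{enumerate}
\item[(a)] A team that claims a window with first slot $s$ occupies no slot before $s$.
\item[(b)] Suppose a team makes a firm claim. Suppose also that the windows claimed in that block by this team and by the teams ahead of it are pairwise separated by at least one slot. Then the team fills its window.
\item[(c)] If a gate overflows and its team $D$ claims $\widetilde D^3$, then $D$ does not fill that window.
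\end{enumerate}
\end{prop}

\sketch A team directly behind a floater starts at most one slot late, and starts on time if its claim is firm. The spare slots absorb such shifts. An overflow pushes a wire team at least three slots past the end of $A^3$.

\medskip
Let $h$ be a regular history that ends just before team $j\ge1$. A claim of this team is \emph{viable} at $h$ if, when the team makes it and everyone later follows the equilibrium, the team fills the claimed window. A window is \emph{free} at $h$ if every firm claim on it is viable. The next result lets us treat a team as a single decision maker.

\begin{prop}\label{p:team}
If team $j\ge1$ has a viable claim of worth $\omega\ge1/2$ at $h$, then in the continuation of $h$ it makes a viable claim of worth at least $\omega-0.07$. In particular, if it has a free window of level $\ell$, it makes a viable claim of worth at least $\ell-0.1$.
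\end{prop}

\sketch If the leader makes the bid of a viable claim, all its teammates follow. Any outcome that is nearly as good for the leader must itself be a viable claim.

\medskip
Now let $(P,P')$ be one of the pairs $(A_\gamma,B_\gamma)$ or $(C_\gamma,D_\gamma)$. Let $(U,U')$ be $(A^4,B^4)$ or $(C^3,D^3)$, respectively. These two windows have the same first slot and the same level $\ell$. The value of $U$ to $P$ turns out to be set by the alternative available to $P'$.

\begin{prop}\label{p:duel}
Let $h$ be a regular history that ends just before $P$, and let $1\le\ell'\le\ell$. Assume that:
\begin{enumerate}
\item[(H1)] every regular history that ends with $P'$ has a regular continuation;
\item[(H2)] after $h$ and any claim of $P$, among the windows of $P'$ other than $U'$, one of level $\ell'$ is free and none of higher level admits a viable claim.
\end{enumerate}
Then $P'$ answers every claim of $P$ at $h$ with a viable claim. Moreover:
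\begin{enumerate}
\item[(a)] $P$ has a viable claim on $U$ of worth at least $\ell'-0.3$;
\item[(b)] every viable claim of $P$ on $U$ has worth at most $\ell'+0.2$;
\item[(c)] if $\ell'<\ell$ and $P$ claims its other window, then $P'$ claims $U'$.
\end{enumerate}
\end{prop}

\sketch To keep $U$, team $P$ must pay a premium of about $\ell-\ell'$.

\begin{prop}\label{p:sim}
Let $h$ be a regular history that ends just before a wire team, a team $A_\gamma$, a team $C_\gamma$, or the floaters. Its continuation is regular, and every team that has yet to move fills the window it claims. Furthermore:
\begin{enumerate}
\item[(i)] if $C_\gamma$ has yet to move, then $D_\gamma$ claims $D^3$ if and only if $\gamma$ overflows;
\item[(ii)] if $A_\gamma$ has yet to move, then $(A_\gamma,B_\gamma)$ claim $(A^3,B^4)$ when $\gamma$ fires, and $(A^4,B^1)$ otherwise;
\item[(iii)] the wire teams that have yet to move follow the wire rule.
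\end{enumerate}
\end{prop}

\sketch An overflow spoils $\widetilde D^3$, the good alternative of $D$. Team $C$ then gives way, and $D$ takes $D^3$ and displaces $A$. Hence $A$ can use $A^3$ only when the gate fires. In that case it leaves the level-4 block to $B$, which displaces any wire team found there. The controlled wires anticipate this.

\begin{theo}\label{t:main}
Given a quantified Boolean formula $\Phi$, one can construct in polynomial time a game satisfying \eqref{eq:order}, and positive rationals $\epsilon_0$ and $T$, with the following property. In both continuous and discrete time, for every $\epsilon\in[0,\epsilon_0]$, the outcome of every pure $\epsilon$-SPE has $x_1=x_2$, and:
\begin{enumerate}
\item[(1)] if $\Phi$ is true, agents $1$ and $2$ cooperate: $t_1=t_2$, and $2T\le t_o-t_1\le2.01\,T$;
\item[(2)] if $\Phi$ is false, they compete: $t_1\ne t_2$, and $t_o-t_1\ge2.23\,T$.
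\end{enumerate}
\end{theo}

\sketch Traveling together in $Y_0^4$ gives each of them a normalized utility of about $4$. Taking slots $1$ and $2$ separately gives about $3$. By Propositions~\ref{p:wire} and~\ref{p:sim}, they can hold $Y_0^4$ exactly when $\Phi$ is true.

\begin{coro}\label{c:complete}
Consider games satisfying \eqref{eq:order}, with $N$, $n$ and all parameters part of the input.
\begin{enumerate}
\item[(1)] In discrete time, deciding whether agents $1$ and $2$ travel together in some SPE is PSPACE-complete.
\item[(2)] In continuous time, suppose $\epsilon>0$ is given in binary, with the promise that agents $1$ and $2$ travel together in all $\epsilon$-SPEs or in none. Deciding which case holds is PSPACE-complete.
\item[(3)] In both settings, it is PSPACE-hard to estimate an equilibrium value of $t_o-t_1$ within a relative error of $5\%$.
\end{enumerate}
\end{coro}

\begin{proof}
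Hardness follows from Theorem~\ref{t:main}, since equilibria exist by Proposition~\ref{p:upper}. For (3), note that $1.05\cdot2.01<0.95\cdot2.23$. For membership in (1), apply the test of Proposition~\ref{p:upper} to every candidate outcome. For membership in (2), compute one outcome and inspect it.
\end{proof}

\begin{coro}\label{c:nochar}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time test decides whether a given action profile is an SPE outcome of a given discrete-time game.
\end{coro}

\begin{proof}
SPE outcomes have polynomial length, so such a test would place the problem of Corollary~\ref{c:complete}(1) in NP.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the two-agent game}

The main theorem of \cite{wl} lists the possible outcomes and attaches to each a few inequalities in the parameters. One might hope for a similar description with $N$ agents, in which there are exponentially many flocking patterns but each has a simple condition. Theorem~\ref{t:main} rules this out unless NP $=$ PSPACE. Indeed, suppose that every game had an equilibrium pattern with a short certificate, checkable in polynomial time, at any requested accuracy. Those certificates would establish the truth of quantified formulas.

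\subsection{The role of routes and individual travel costs}

Routes and unequal costs do three jobs in the construction. They determine which agents are willing to flock together, they let weaker teams tolerate larger differences in territory within a flock, and they keep the floaters apart. The number of routes grows with the formula, and the parameters are exponentially large in value. The theorem therefore does not settle the complexity for a fixed number of routes, for a common marginal cost, or for parameters written in unary. In particular, it does not cover the single-route games of \cite{wdl,wml}.

The construction does not rely on the ``neutrality'' state proposed in \cite{wl}, in which two agents arrive together by different routes. In fact, with two agents in continuous time, that state is not an $\epsilon$-SPE outcome for $\epsilon<E_1-E_2$. Agent 2 could keep its route and arrive slightly earlier. This is the argument sketched in \cite[Proposition 2]{wl}, and it does not need equal costs.

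\subsection{Interpretation for bird migration}

The encoded games are worst cases and are not meant to resemble real populations. They do show that the intuition from two birds can fail in a population. When $\Phi$ is true, the two strongest agents arrive after the weaker team $A_{\gamma_\exists}$. Their decision to cooperate depends on threats among weaker agents, on other routes, that are never carried out. An efficient general method of prediction must therefore restrict the habitat or the foresight of the birds, unless P $=$ PSPACE. Ordering the birds consistently by quality is not enough.

\section{Conclusion}\label{sec:conc}

We determined the complexity of the timing and route selection game with arbitrarily many agents and routes and with individual travel costs. Predicting whether the two strongest agents travel together is PSPACE-complete, for exact equilibria in discrete time and, as a promise problem, for approximate equilibria in continuous time. The main remaining question is whether a bounded number of routes already makes the problem hard.

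\begin{thebibliography}{9}
\bibitem{beauchamp} G. Beauchamp. Flocking in birds increases annual adult survival in a global analysis. \emph{Oecologia}, 197(2):387--394, 2021.
\bibitem{kokko} H. Kokko. Competition for early arrival in migratory birds. \emph{Journal of Animal Ecology}, 68(5):940--950, 1999.
\bibitem{alerstam} T. Alerstam. Detours in bird migration. \emph{Journal of Theoretical Biology}, 209(3):319--331, 2001.
\bibitem{wdl} C. Wang, S. G. DuBay, and M. Liu. Cooperation and competition: A sequential game model of flocking. In \emph{62nd IEEE Conference on Decision and Control}, pages 2214--2219, 2023.
\bibitem{wml} C. Wang, M. Moharrami, and M. Liu. A Stackelberg game model of flocking. In \emph{63rd IEEE Conference on Decision and Control}, pages 4700--4705, 2024. arXiv:2407.19678.
\bibitem{wl} C. Wang and M. Liu. Decision-making on timing and route selection: A game-theoretic approach. arXiv:2508.17206, 2025.
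\bibitem{pst} R. Paes Leme, V. Syrgkanis, and \'E. Tardos. The curse of simultaneity. In \emph{Innovations in Theoretical Computer Science}, 2012.
\bibitem{ismaili} A. Ismaili. The complexity of sequential routing games. arXiv:1808.01080, 2018.
\bibitem{sm} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Choose an integer $H$ of polynomial length with $H^2/\beta_1>E_1+c_o^N\delta_n+r$. Whatever the others do, a time outside $I=[t_o-H,t_o+H]$ is strictly worse than $t_o$. So after any history it suffices to consider moves in $I$.

\emph{Continuous time.} Choose an integer $J\ge 2H/(\epsilon\beta_N)$ of polynomial length. Partition $I$ into \emph{cells}: the points of $t_o+\mathbb Z/J$, and the open intervals between consecutive such points. Replace each timing cost on $I$ by its infimum over the cell. This raises the utility of an agent arriving in $I$ by an amount in $[0,\epsilon]$. To describe arbitrary histories, regard the two components of $\mathbb R\setminus I$ as two more cells.

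The \emph{type} of a history records the cell and route of each agent and the weak order of their times. The rounded utility of an agent arriving in $I$ depends only on the final type. The types reachable by one move in $I$ depend only on the current type, because an open interval has room before, between and after any finitely many distinct points. Backward induction on types therefore gives a profile that is optimal after every history, for the rounded utilities and moves in $I$. This profile is an $\epsilon$-SPE of the original game.

Types have polynomial length and the tree has depth $N$, so a depth-first search uses polynomial space. The chosen types can be realized by grid points, copies of earlier times, and midpoints. These have polynomial length.

\emph{Discrete time.} There are finitely many moves in $I$, so backward induction gives an SPE, and every SPE uses only such moves. Let agent $i$ move at history $h$. A play $o$ is an SPE outcome from $h$ if and only if two conditions hold. First, $o$ is an SPE outcome from $h$ extended by the action of $i$ in $o$. Second, every other action with time in $I$ has an SPE outcome $o'$ after it with $u_i(o')\le u_i(o)$. This recursion has depth $N$ and uses polynomial space at each level.
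\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:wire}]
When an edge moves, the wires entering its controlling gate have already moved, and the edge chooses their NAND. So for any values of the variables, $\gamma_\exists$ fires exactly when $\varphi$ is false, and $\gamma_\forall$ fires exactly when $\varphi$ is true.

We show by backward induction that, once $y_1,\dots,y_k$ are fixed, the final value of $\varphi$ is the truth value of the remaining quantified formula. This is clear for $k=\nu$. An existential variable chooses $1$ if that branch is true, and $0$ otherwise, so it obtains the disjunction of the two branches. A universal variable chooses $1$ if that branch is false, and $0$ otherwise, so it obtains their conjunction. The case $k=0$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:price}]
\emph{Step 1: the floaters' routes.} An agent of index $j$ that takes the home route of index $j'$, in a flock of size $m$, pays
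\[
R_j^2/R_{j'}+R_{j'}/m
\]
in route cost and risk. For $j'=j$ this is at most $2R_j$, so bidding $0$ at home guarantees a utility above $-2R_j$. For $j'\ne j$ it is at least $QR_j$, by the first term if $j'<j$ and by the second if $j'>j$. If, in addition, $j$ or $j'$ is the index of a floater, it is also at least $QG$, and hence at least $2R_j+7G$. Since $E_1\le6G$, such an action is never the equilibrium action, after any history.

\emph{Step 2: prices.} Take any history in which all team members have moved and none has used a floater's route. By Step 1, every floater travels alone at home. Apart from a constant, floater $z$ receives $E_k-|b|/\mu_z$ in slot $k$, and it could make this positive by bidding $0$. Therefore its bid satisfies
\begin{equation}\label{eq:fl}
b\le\mu_z(E_k+\eta)\le\mu_zE_k+2\eta .
\end{equation}
This remains true if earlier floaters deviate on their home routes. Since $(\mu_z-1)E_k\le60\eta Z=0.6\,\theta$, we obtain (a).

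There are $V+1$ floaters, so some floater $z$ ends at level $0$ and receives at most $\eta$. For each $k\le V$ choose an available bid
\[
b^*_k\in[\mu_zE_k-6\eta,\ \mu_zE_k-5\eta].
\]
These bids decrease strictly in $k$, and $b_k^*>E_k$ because $(\mu_z-1)E_k\ge10\eta$. By \eqref{eq:fl}, a floater that moves after $z$ and ends in slot $k\le V$ bids at most $\mu_zE_k-8\eta<b_k^*$. One that ends at level $0$ bids less than $b_V^*$.

Let $N_k$ count the agents that move before $z$ and bid at least $b_k^*$. We claim that $N_k\ge k$ for all $k\le V$, which implies (b). Suppose not, let $k$ be least with $N_k<k$, and let $z$ deviate to $b_k^*$.

If no later floater ends ahead of $z$, then $z$ is in slot $N_k+1\le k$. Otherwise, let $k'$ be the largest slot held by a later floater ahead of $z$. That floater's bid lies strictly between $b_k^*$ and $b_{k'}^*$, so $k'<k$. The agents between it and $z$ moved before $z$ and have bids in $[b_k^*,b_{k'}^*)$. Their number is at most $N_k-N_{k'}\le k-1-k'$, so again $z$ is in slot $k$ or better.

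In both cases $z$ receives at least $E_k-b_k^*/\mu_z\ge5\eta/\mu_z>4\eta$. It gains more than $\eta$, a contradiction.

\emph{Step 3: the teams' routes.} Let a member of team $j$ move at a proper history. By Step 1, Step 2 applies to the continuation. So the agent's territory minus its timing cost is at most $5+\theta$. Away from home its utility would be at most $6-QR_j<-2R_j-\eta$. Hence it stays at home. Induction over the agents completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:window}]
The members have equal bids and consecutive strengths, so they occupy consecutive slots. Suppose the leader is in slot $k\le V$. Then the common bid is at least $E_k$.

Suppose the team's slots include a step of grade above $j$, or reach level $0$. Then the last member overpays by at least $g_{j+1}=QR_j/4$. By \eqref{eq:v}, its normalized utility is at most $6-0.99\,QR_j/4<-R_j-\eta$. Bidding $0$ at home would give it more than $-R_j$, a contradiction.

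So every step within the team's slots lies in a window of a team of index at most $j$. The maximal windows of these teams are disjoint, and consecutive steps share a slot. Hence all $w_j$ slots lie in one such window. Team sizes increase strictly, so this window belongs to team $j$, which fills it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:place}]
The only step of grade $0$ lies inside $Y_0^4$, and no window begins at the second slot of $Y_0^4$. So whenever $s$ is the first slot of a window,
\[
E_{s-1}\ge E_s+g_1>E_s+4 .
\]
Premiums are below $4$, so (a) follows from Proposition~\ref{p:price}(b). It also follows that, of two claims with different first slots, the one with the smaller first slot arrives ahead.

(b) Let a team claim a window with first slot $s$ and premium $\pi$, and let its leader be in slot $\rho$. Then $\rho\ge s\ge W+3\ge6$. Consider the agent in slot $\rho-1$.

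This agent is not a member of team $0$ that went ahead. Such a member can be preceded only by its teammate and, by Proposition~\ref{p:price}(a), by floaters in slots $1$ and $2$, so it is in one of the first four slots.

If the agent is a floater, its bid exceeds $E_s+\pi$, so $E_{\rho-1}>E_s+\pi-\theta$. Since $E_{s+1}\le E_s-\theta$, this gives
\begin{equation}\label{eq:shift}
\rho\le s+1,\qquad\text{and}\qquad\rho=s\ \text{ if the claim is firm.}
\end{equation}
The only other possibility is that the agent is the last member of another claiming team.

Now take the team in (b), and the maximal run of claiming teams in consecutive slots that contains it. The first team of the run follows a floater. If its window has first slot $s'$, then by \eqref{eq:shift} the run ends no later than slot $s'+W$, which is before the next block begins. By (a), all teams of the run therefore claim windows in one block.

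If our team is first in the run, \eqref{eq:shift} shows that it fills its window. Otherwise, the first team ends at most one slot after its own window. By the separation hypothesis, the second team starts no later than the first slot of its window, and so fills that window by (a). Repeating this along the run reaches our team.

(c) Let $k$ be the last slot of $A^3$. By (a), the last member of $A$ is in slot $k$ or later. A wire team in state $0$ that enters this gate arrives behind $A$ and ahead of $D$, and has at least three members. So $D$ starts in slot $k+4$ or later, whereas $\widetilde D^3$ begins at slot $k+2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:team}]
Suppose the leader makes the bid of the given viable claim, on its home route. We show by backward induction that any member whose predecessors in the team have all taken this action takes it too.

If the member takes this action, so do the remaining members, and the team fills the window. All steps in the window have grade at most $j$, so the member overpays by at most $4+Ng_j$. By \eqref{eq:v}, its normalized utility is at least $-4-Ng_j$. If its equilibrium action were different, the team would not form one flock, and it would receive at most
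\[
6-R_j/N^2=6-4000\,Ng_j<-4-Ng_j-\eta .
\]
So it follows the leader.

The leader can therefore secure $\omega-\theta$. In the continuation of $h$ it receives at least $\omega-\theta-\eta>\theta$. By \eqref{eq:v}, the team forms one flock and its leader is not at level $0$. By Proposition~\ref{p:window}, the team fills one of its windows, of some level $\ell\le4$. The leader's overpayment $\pi\ge0$ satisfies
\[
\ell-0.99\,\pi\ge\omega-2\theta-\eta>0 .
\]
Hence $\pi<4.05$ and $\ell-\pi\ge\omega-0.07>0$. So the team's play is a viable claim of the stated worth.

For a free window, apply this to a claim with premium in $[\theta,2\theta]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:duel}]
By (H2) and Proposition~\ref{p:team}, $P'$ answers any claim of $P$ with a viable claim of worth at least $\ell'-0.1$. By (H1), the play is regular whenever both teams make claims. The windows $U$ and $U'$ are the only ones that begin at the first slot of their block. So by Proposition~\ref{p:place}(b), a team with a firm claim on one of them fills it, unless the other team claims the other one and arrives ahead.

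(a) Let $P$ claim $U$ with a premium in $[\ell-\ell'+0.2,\ \ell-\ell'+0.3]$. A claim on $U'$ of worth at least $\ell'-0.1$ has a smaller premium. It would arrive behind $P$, so it is not viable by Proposition~\ref{p:place}(a). Thus $P'$ claims another window, and $P$ fills $U$.

(b) Let $P$ claim $U$ with worth $\omega>\ell'+0.2$. Team $P'$ can claim $U'$ with a premium that exceeds that of $P$ by an amount in $[\theta,2\theta]$. This claim is firm and arrives ahead, so it is viable. By Proposition~\ref{p:team}, $P'$ makes a viable claim of worth at least $\omega-0.09>\ell'$. By (H2), that claim is on $U'$. So $P'$ fills $U'\supset U$, and the claim of $P$ is not viable.

(c) Here $U'$ is free. So $P'$ makes a viable claim of worth at least $\ell-0.1>\ell'$, which by (H2) is on $U'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sim}]
We use backward induction on the position at which $h$ ends. There is nothing to prove once all teams have moved. In Cases 1 and 2, the induction hypothesis supplies (H1).

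\emph{Case 1: $h$ ends just before $C_\gamma$.} All wire teams and $A_\gamma$ have moved, so $h$ determines whether $\gamma$ overflows. After any claim of $C$, the window $D^1$ is free by Proposition~\ref{p:place}(b), because it is alone in its block.

If $\gamma$ overflows, no claim on $\widetilde D^3$ is viable by Proposition~\ref{p:place}(c). So (H2) holds with $\ell'=1$. If $\gamma$ does not overflow, the windows claimed by other teams in the level-3 block are at most $C^3$ together with either $A^3$ or some of the $Y_f^3$. These are separated from each other and from $\widetilde D^3$. So $\widetilde D^3$ is free, and (H2) holds with $\ell'=3$.

In both situations, every claim of $C$ is answered by a viable claim of $D$ and leads to a regular play. Hence $C^2$ is free, and $C$ makes a viable claim of worth at least $1.9$.
\begin{itemize}
\item If $\gamma$ overflows, viable claims on $C^3$ have worth at most $1.2$ by Proposition~\ref{p:duel}(b). So $C$ claims $C^2$, and $D$ claims $D^3$ by Proposition~\ref{p:duel}(c).
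\item Otherwise $C$ has a viable claim of worth at least $2.7$ by Proposition~\ref{p:duel}(a), so it makes one of worth above $2$. It therefore fills $C^3$, and the viable claim of $D$ cannot be on $D^3$.
\end{itemize}
This proves (i) for $\gamma$.

\emph{Case 2: $h$ ends just before $A_\gamma$.} After any claim of $A$, the window $B^1$ is free. So (H2) holds with $\ell'=1$. Every claim of $A$ is answered by a viable claim of $B$, after which the induction hypothesis applies. By Proposition~\ref{p:duel}(a), $A$ has a viable claim of worth at least $0.7$, so it makes a viable claim.
\begin{itemize}
\item Suppose $\gamma$ does not fire. A claim on $A^3$ would cause an overflow. By (i), $D$ would then fill $D^3\supset A^3$, so this claim is not viable. Hence $A$ fills $A^4$, and the viable claim of $B$ must be on $B^1$.
\item Suppose $\gamma$ fires. Then it cannot overflow, so $D$ does not claim $D^3$. Only $C$ can be ahead of a claim on $A^3$ in that block, so $A^3$ is free. Thus $A$ makes a viable claim of worth at least $2.9$. Viable claims on $A^4$ have worth at most $1.2$, so $A$ claims $A^3$. Then $B$ claims $B^4$ by Proposition~\ref{p:duel}(c).
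\end{itemize}
This proves (ii) for $\gamma$.

\emph{Case 3: $h$ ends just before wire $e$.} The induction hypothesis applies after any claim of this team. By (ii), no gate overflows, and so by (i), no team $D$ claims $D^3$.

If $e$ claims $Y_e^3$, the gate it enters does not fire, so $A^3$ is not claimed there. The windows claimed in that block are then pairwise separated. Thus $Y_e^3$ is free, and the team makes a viable claim.

If $e$ claims $Y_e^4$, the later wires follow the wire rule, whatever the premium. Suppose the controlling gate of $e$ then fires. Its team $B$ fills $B^4\supset Y_e^4$, so no claim on $Y_e^4$ is viable, and $e$ takes state $0$. Suppose instead that it does not fire. Then $B^4$ is not claimed, the windows claimed in that block are pairwise separated, and $Y_e^4$ is free. The team makes a claim of worth at least $3.9$, so $e$ takes state $1$. This is the wire rule.

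In each case, the statements about later teams follow from the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
First consider an $\eta$-SPE of the game as constructed. By Proposition~\ref{p:price}, agents 1 and 2 use their common home route. By \eqref{eq:v}, either of them receives at most $5+\theta-2=3.01$ when traveling alone. By Propositions~\ref{p:wire} and~\ref{p:sim}, after any regular history consisting of team $0$ alone, the play is regular and $\gamma_\exists$ fires exactly when $\Phi$ is false. Let $s$ be the first slot of $Y_0^4$.

\emph{Case 1: $\Phi$ is true.} After a firm claim on $Y_0^4$, team $B_{\gamma_\exists}$ claims $B^1$, so team $0$ fills $Y_0^4$ by Proposition~\ref{p:place}(b).

Let agent 1 bid $E_s+\pi$ at home, with $\pi\in[\theta,2\theta]$. By joining, agent 2 overpays by at most $3\theta$ and receives at least $3.96$. So it joins, and agent 1 receives at least $3.97$.

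On the equilibrium path, therefore, $v_1\ge3.97-\eta>3.01$. So the two agents form a flock, and by Proposition~\ref{p:window} they fill $Y_0^4$. By \eqref{eq:v}, agent 1 overpays by less than $1$, so its bid $b_1$ lies in $[4G,\,4.01\,G]$. Since $t_o-t_1=T\sqrt{b_1/G}$, statement (1) follows.

\emph{Case 2: $\Phi$ is false.} Let agent 1 bid $E_1+\pi$ at home, with $\pi\in[0.5,0.6]$.

Agent 2 could reply with a bid in $[E_2+\theta,\,E_2+2\theta]$. That history is regular, so all later teams make claims and bid less than $E_2$. By Proposition~\ref{p:price}(a), no floater gets ahead of either agent. Agent 2 would thus be in slot 2 and receive at least $2.97$. So its equilibrium reply gives it at least $2.96$.

That reply is not to join agent 1. If it were, Proposition~\ref{p:window} would place the pair at level $4$ or $0$, where they overpay by at least $G$. So agent 2 travels alone. By \eqref{eq:v}, it ends at level $5$ and overpays by less than $0.06$, so its bid lies in $[E_2,\,E_1+0.06]$. The history is again regular, agent 1 ends in slot 1, and it receives at least $5-0.6-\theta-2=2.39$.

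On the equilibrium path, therefore, $v_1>2.3$. Suppose the two agents formed a flock there. By Proposition~\ref{p:window} and \eqref{eq:v}, they would fill $Y_0^4$, and agent 1 would overpay by less than $4$. Their moves would be a claim, so $\gamma_\exists$ would fire and $B_{\gamma_\exists}$ would fill $B^4\supset Y_0^4$. This is a contradiction, so $t_1\ne t_2$. As agent 1 is alone and $v_1>2.3$, \eqref{eq:v} places it at level $5$. Hence $b_1\ge5G$ and $t_o-t_1\ge\sqrt5\,T>2.23\,T$.

\emph{Strictly ordered costs.} The marginal costs constructed so far are nondecreasing in $i$. Add $i\eta/(2N\delta_n)$ to $c_o^i$, where $\delta_n$ is the largest difficulty. The game now satisfies all of \eqref{eq:order}, and every utility has decreased by an amount in $[0,\eta/2]$. Set $\epsilon_0=\eta/2$. For $\epsilon\le\epsilon_0$, every $\epsilon$-SPE of the modified game is an $\eta$-SPE of the unmodified game, so the conclusions above apply to it.
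\end{proof}

\end{document}
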